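# The Exact Value of a Population: Optimal Generational Search in High-Dimensional Time-Varying Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian variants of population-based training model hyperparameter tuning as $B$ agents maximizing a Gaussian process over $d$ hyperparameters while the process drifts at rate $\omega$. Recent variants add trust regions, restarts and generations to reach larger search spaces. However, the available guarantees do not say what a population of polynomial size can achieve in high dimension. In this paper, we determine this exactly for smooth isotropic priors. If $d\ll B\le d^{2-\varepsilon}$, the best expected performance of any algorithm in round $t$ is $(V_{t-1}(\omega)+o(1))\sqrt d$, uniformly in $t$. Here $V_{t-1}(\omega)$ is an explicit optimum over schedules of trust-region radii, and depends neither on $B$ nor on the noise level. Overlapping generations of shrinking trust regions attain it in all rounds at once. Both exponents in the range of $B$ are sharp, and drift lowers the long-run value by order $\sqrt{\omega d}$.

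## 1 Introduction

Population-Based Training (PBT) (Jaderberg et al., 2017) tunes hyperparameters during a single run of many parallel agents. Its theory treats the tuning problem as batch optimization of a time-varying Gaussian process (GP) (Parker-Holder et al., 2020). Bayesian Generational PBT (BG-PBT) (Wan et al., 2022) takes this approach to larger mixed search spaces, using trust regions that shrink and restart.

Three features of this setting interact: the space is high-dimensional, observations go stale, and the agents of one round cannot see each other's results. Existing bounds do not capture the interaction. They rest on the maximum information gain, whose standard estimates grow exponentially with $d$. Hence they leave open how well any method can do, how many agents it needs, and whether anything is lost by searching locally.

We answer these questions to leading order in $d$. Write the spatial kernel as $K(\|x-x'\|^2/2)$, and put $\kappa=-K'$ and $r=\sqrt{1-\omega}$. A *schedule* is a sequence $0=s_0<s_1<\dots<s_J$. With the convention $\kappa(s_{J+1})=0$, define

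$$
\mathcal V(s)=\sum_{j=1}^J r^{j}\sqrt{(s_j-s_{j-1})\big(\kappa(s_j)-r^2\kappa(s_{j+1})\big)},\qquad V_J(\omega)=\sup_{s_1,\dots,s_J}\mathcal V(s). \tag{1}
$$

Let $V_0=0$ and $V(\omega)=\sup_J V_J(\omega)$. The number $\sqrt{s_j}$ will be the radius of a trust region $j$ rounds before its result is used.

Our contributions are the following.

1. We prove that no algorithm with $B\le d^{2-\varepsilon}$ agents exceeds $(V_{t-1}+o(1))\sqrt d$ in round $t$, even with noiseless evaluations and unlimited computation.
2. We give a simple generational algorithm that attains this value from noisy evaluations whenever $B/d\to\infty$.
3. We show that the value is $o(\sqrt d)$ when $B=o(d)$, and that the long-run value is strictly larger than (1) allows when $B\ge 3d^2$. We also determine the order of the cost of drift.

## 2 Preliminaries

**Problem Setup.** We use the model of Bogunovic et al. (2016), as applied to populations by Parker-Holder et al. (2020) and Wan et al. (2022). A configuration is $z=(h,x)\in\mathcal H\times\mathcal X$, where $\mathcal H$ is a finite set of discrete settings and $\mathcal X\subseteq\mathbb R^d$. The objectives are jointly centered Gaussian, with

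$$\operatorname{Cov}(f_t(z),f_{t'}(z'))=k(z,z')\,r^{|t-t'|}.$$

In round $t$, an algorithm uses its past observations and private randomness to choose $z_t^1,\dots,z_t^B$. It then observes each $f_t(z_t^b)$ with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$. We study

$$\mathrm{Val}_t=\sup_{\text{algorithms}}\ \mathbb E\max_{b\le B}f_t(z_t^b).$$

The usual batch regret is $R_T=\sum_{t\le T}\big(\max_z f_t(z)-\max_b f_t(z_t^b)\big)$. Its first term does not depend on the algorithm.

**Assumption 2.1 (kernel).** For every $h$, we have $k((h,x),(h,x'))=c_0+K(\|x-x'\|^2/2)$ with $c_0\ge 0$. Here $K(s)=\int e^{-\theta s}\nu(d\theta)$ for a probability measure $\nu$ on $(0,\infty)$. Moreover, $K''(0)<\infty$, and $K$ decays faster than every power of $s$.

By Schoenberg's theorem, such mixtures describe the continuous isotropic kernels that are valid in all dimensions. The assumption covers the squared exponential kernel and Matérn kernels of smoothness above 2. Correlations between different values of $h$ are unrestricted. In particular, it covers the BG-PBT kernel $\frac12(k_x+k_h+k_xk_h)$ with unit-variance factors, for which $c_0=\frac12$.

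**Assumption 2.2 (search space).** For a fixed $\varepsilon\in(0,1)$, we have $\log|\mathcal H|\le d^{1-\varepsilon}$. The set $\mathcal X$ contains a cube $[-a_d,a_d]^d$ with $a_d^2\,d/\log d\to\infty$.

Distances are measured in lengthscales. Thus the unit cube qualifies for every lengthscale that is $o(\sqrt{d/\log d})$, and so does $\mathbb R^d$. Throughout, $K,c_0,\sigma,\varepsilon$ and $\omega\in(0,1)$ are fixed while $d\to\infty$.

## 3 Overlapping Generations of Trust Regions

Algorithm 1 starts a new generation in every round. A generation lives for $J$ rounds and uses only its own observations. It estimates a gradient on the boundary of its trust region, takes a step orthogonal to all its earlier steps, and shrinks the region.

> **Algorithm 1.** *Input:* a schedule $s$, an integer $L$, and any fixed $h\in\mathcal H$.
>
> For each target round $t$, set $m_J=0$ and $U_J=\{0\}$. For $j=J,\dots,1$, do the following in round $t-j$.
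>
> 1. Take $L$ orthonormal bases of $U_j^\perp$ such that $|w\cdot w'|\le 1/L$ for vectors from different bases. Apply one uniformly random orthogonal map of $U_j^\perp$ to all of them, and call the union $\mathcal W$.
> 2. For each $w\in\mathcal W$, place two agents at $m_j\pm\sqrt{s_j}\,w$ and observe $y^\pm(w)$. Set
> $$\hat G_j=\frac1L\sum_{w\in\mathcal W}\frac{y^+(w)-y^-(w)}{2\sqrt{s_j}}\,w,\qquad u_j=\frac{\hat G_j}{\|\hat G_j\|}.$$
> 3. Set $m_{j-1}=m_j+\sqrt{s_j-s_{j-1}}\,u_j$ and $U_{j-1}=U_j\oplus\mathbb Ru_j$.
>
> In round $t$, all agents not used by a running generation adopt $m_0$.

A target $t\le J$ uses a schedule of length $t-1$. A generation that would leave $\mathcal X$ is abandoned and returns the origin. The bases in step 1 exist for large $d$, since independent random bases qualify with high probability. At most $J$ generations run at once, so $2LJd+1$ agents suffice.

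### 3.1 Theoretical Properties

We state the main result here and prove it in App. B.1–B.4.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. Suppose that $B/d\to\infty$ and $B\le d^{2-\varepsilon}$. Then*

$$\sup_{t\ge1}\Big|\frac{\mathrm{Val}_t}{\sqrt d}-V_{t-1}(\omega)\Big|\longrightarrow0 .$$

*For every $\delta>0$, Algorithm 1 with suitable parameters independent of $d$ has expected performance at least $(V_{t-1}-\delta)\sqrt d$ in every round $t$, once $d$ is large.*

For compact $\mathcal X$, the optimal Bayesian regret is therefore

$$\inf\mathbb E R_T=T\,\mathbb E\max_z f_1(z)-\sqrt d\sum_{t=1}^{T}V_{t-1}(\omega)+o(T\sqrt d),$$

uniformly in $T$. For fixed $t$, the same proof covers $\omega=0$, where it gives the exact value of static Bayesian optimization with $t-1$ batches.

The upper bound has a geometric explanation. What one round reveals is essentially affine in all directions outside a subspace of dimension $o(d)$, and this subspace is fixed before the results arrive. Projecting an algorithm's final point onto the accumulated subspaces produces a sequence of centers with orthogonal steps. Thus every algorithm implicitly follows a schedule of shrinking radii.

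### 3.2 Population Size and Drift

Theorem 3.1 shows that $d^{1.99}$ agents are no better, to leading order, than $d\log d$ agents. The next result locates both ends of this plateau.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold.*

*(i) If $B=o(d)$, then $\sup_t\mathrm{Val}_t=o(\sqrt d)$.*

*(ii) There are $\gamma>0$ and $t_0$, independent of $d$, such that $B\ge3d^2$ implies $\mathrm{Val}_t\ge(V(\omega)+\gamma)\sqrt d$ for all $t\ge t_0$ and all large $d$.*

On the plateau, the scarce resource is the number of rounds before observations go stale.

**Theorem 3.3.** *Let $A=\int_0^\infty\sqrt{K''(s)}\,ds$. There are constants $0<c<C$, depending only on $K$, such that for all $\omega\in(0,1)$,*

$$A-C\sqrt\omega\le V(\omega)\le A-c\sqrt\omega .$$

For the squared exponential kernel, $K(s)=e^{-s}$ and $A=2$. For Matérn-5/2, the default in BG-PBT, $K''(s)=\frac{25}3e^{-\sqrt{10s}}$ and $A=4/\sqrt3$. The proof shows that reducing the squared radius by $\sqrt\omega$ per round achieves the optimal order of loss.

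## 4 Related Work

**Time-Varying Bayesian Optimization.** For one agent in fixed dimension, Bogunovic et al. (2016) bound the long-run regret per round between $\Omega(\omega)$ and $\tilde O(\omega^{1/6})$ for the squared exponential kernel. Mandl and Kekkonen (2026) improve the upper bound to $\tilde O(\omega^{1/4})$. Bardou and Thiran (2025) identify temporal kernels that force linear regret. Parker-Holder et al. (2020) and Wan et al. (2022) give upper bounds for populations. None of these works determines the optimum as $d$ grows.

**Local Search in High Dimension.** Trust-region Bayesian optimization was developed by Eriksson et al. (2019). Wu et al. (2023) observe that local solutions on GP samples are remarkably good, and prove convergence to stationary points. Benning and Döring (2026) show that gradient span algorithms have deterministic limiting behavior on isotropic fields. These works analyze given algorithms or families, whereas our upper bound covers all algorithms.

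**Spin Glasses.** On a sphere, an isotropic GP is a mixed spherical spin glass. Optimization by orthogonal increments is due to Subag (2021), with gradient versions by Montanari (2019) and El Alaoui et al. (2021). The steps in Algorithm 1 follow this idea. Huang and Sellke (2023) determine the best value of Lipschitz algorithms in a static landscape. The constant $A$ is the flat-space form of their threshold, and (1) is a discrete, lagged relative of their variational functional. What is new here is the exact dependence on rounds and drift, the range of population sizes, and a converse with no stability assumption.

**Other Ingredients.** Antithetic estimates along orthogonal directions appear in evolution strategies (Choromanski et al., 2018). Running cohorts of different ages is reminiscent of Hornby (2006). The tensor estimate in Lemma B.2 is of the type proved by Latała (2006), and we derive it by the PAC-Bayesian smoothing argument of Aden-Ali (2025).

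## 5 Conclusion & Discussion

We have determined the leading-order performance of the best population-based optimizer in a drifting high-dimensional landscape. Over nearly a factor $d$ in population size, regularly restarted trust regions are optimal and extra agents do not help.

**Limitations & Future Work.** The results are asymptotic, and the optimal schedule requires knowledge of $K$ and $\omega$. We do not determine the value for $B=\Theta(d)$, for $B\ge d^{2-o(1)}$, or with linearly many categorical variables. The model describes hyperparameter search only. It does not represent network weights or distillation, so a generation here is a restart of the search. We prove that generations are sufficient for optimality, not that they are necessary.

# Supplementary Material

## A Primer on Gaussian Processes

We use three standard facts.

**(F1) Freezing.** Suppose that linear measurements of a Gaussian process are chosen successively, using earlier results and independent randomness. Then conditional laws are given by the usual Gaussian formulas, with the chosen measurements treated as deterministic.

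**(F2) Maxima.** If $Z_1,\dots,Z_M$ are $\Lambda$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_i(Z_i-\mathbb EZ_i)_+\le\Lambda\sqrt{2\log(M+1)}$.

**(F3) Sudakov–Fernique.** A centered Gaussian process on the unit sphere of $\mathbb R^d$ with $\mathbb E(Z_y-Z_{y'})^2\le\Lambda^2\|y-y'\|^2$ satisfies $\mathbb E\sup_y Z_y\le\Lambda\sqrt d$.

Fix an algorithm, its private randomness, and a round $t$. Call round $t-j$ *lag $j$*. Let $\mu$ be the posterior mean of $f_t$ before round $t$, viewed in the reproducing kernel Hilbert space (RKHS) of $k$.

**Lemma A.1.** *We have $\mu=\sum_{j=1}^{t-1}\mu_j$ with $\mu_j=\sum_{a\le B}g_{ja}\varphi_{ja}$. The vectors $\varphi_{ja}$ are determined before the results of lag $j$ arrive. Given the earlier rounds, $g_j\in\mathbb R^B$ is standard Gaussian. For every realization, every $j$ and every vector $\psi$,*

$$\sum_{l\ge j}\sum_a\langle\varphi_{la},\psi\rangle^2\le r^{2j}\|\psi\|^2. \tag{2}$$

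*Proof.* Freeze the queries and work in the Hilbert space spanned by all function values and noise variables. Let $\iota_t$ be the isometry $k(z,\cdot)\mapsto f_t(z)$. Orthonormalize the observations in chronological order, and let $e_{ja}$ be the vectors obtained at lag $j$. By (F1), the decomposition holds with $\varphi_{ja}=\iota_t^*e_{ja}$, where $g_{ja}$ is the observed value of $e_{ja}$. If there are fewer than $B$ vectors, pad with zero vectors and independent Gaussians.

The variable $f_t(z)-r^jf_{t-j}(z)$ is orthogonal to all observations at lags $l\ge j$. Hence $\langle\varphi_{la},\psi\rangle=r^j\langle e_{la},\iota_{t-j}\psi\rangle$ for those lags. Bessel's inequality gives (2). ∎

In particular, $\|\varphi_{ja}\|\le r^j$ and $\|\mu_j\|\le\|g_j\|$.

We will also change feature maps. If two families $(\psi_x)$ and $(\psi'_x)$ have the same inner products, there is a linear contraction $\mathcal C$ with $\langle\varphi,\psi_x\rangle=\langle\mathcal C\varphi,\psi'_x\rangle$. It is the projection onto the closed span of the $\psi_x$, followed by the isometry $\psi_x\mapsto\psi'_x$. Applying $\mathcal C$ to all $\varphi_{la}$ preserves (2).

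## B Theoretical Guarantees

### B.1 A Relaxation of the Variational Problem

**Lemma B.1.** *Let $0=s_0\le\dots\le s_J$ and $w_j\ge0$ satisfy $\sum_{l\ge j}w_l\le r^{2j}\kappa(s_j)$ for $1\le j\le J$. Then $\sum_j\sqrt{w_j(s_j-s_{j-1})}\le V_J$.*

*Proof.* Equality in all constraints defines strictly positive weights. By mixing with these weights and taking a limit, we may assume that every $w_j>0$.

Put $W_j=\sum_{l\ge j}w_l$. Let $S$ be the piecewise linear, nonincreasing function with $S(W_{j+1})=s_j$ for $0\le j\le J$, and $S=0$ beyond $W_1$. The sum in the lemma equals $\int_0^\infty\sqrt{-S'}$.

Starting from $\tilde W_{J+1}=0$, define $\tilde s_j=S(\tilde W_{j+1})$ and $\tilde W_j=r^{2j}\kappa(\tilde s_j)$. Both $S$ and $\kappa$ are nonincreasing, so downward induction gives

$$\tilde s_j\le s_j,\qquad \tilde W_j\ge W_j,\qquad \tilde W_j\ge\tilde W_{j+1}.$$

Thus $\tilde s$ is nondecreasing and $\tilde s_0=0$. Cauchy–Schwarz on each interval $[\tilde W_{j+1},\tilde W_j]$ bounds the integral by $\mathcal V(\tilde s)$. This is at most $V_J$ by continuity of $\mathcal V$. ∎

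Appending a zero weight shows that $V_J$ is nondecreasing in $J$. App. B.6 shows, independently of the other proofs, that $V_J\le A<\infty$.

### B.2 One Round Is Affine outside a Small Subspace

For a symmetric tensor $T$, write $T[v]$ for its contraction with $v$ in one index. Tensor norms are Hilbert–Schmidt norms. Let $\gamma_n\ge0$ with $\sum_n\gamma_n\le1$, and let $g$ be standard Gaussian. Define

$$\phi_a(x)=\sum_{n=0}^p\sqrt{\gamma_n}\,\langle T_a^n,x^{\otimes n}\rangle,\qquad P=\sum_{a\le B}g_a\phi_a,\qquad \Gamma(x)^2=\sum_a\|\nabla\phi_a(x)\|^2 .$$

Assume that the vectors $T_a=(T_a^n)_n$ satisfy $\sum_a\langle T_a,\psi\rangle^2\le\|\psi\|^2$ for all $\psi$. Then, on the unit ball, $P$ and its first and second unit directional derivatives are $p^2$-Lipschitz in $g$.

**Lemma B.2.** *Suppose that $B\le N^2$. There is a subspace $S$ of dimension at most $N$, depending only on the tensors, with the following properties. Let $(m,v)$ range over pairs with $v\perp S$ and $\|m\|,\|v\|,\|m+v\|\le1$. Then*

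$$|\Gamma(m+v)-\Gamma(m)|\le p^2\sqrt N, \tag{3}$$

$$\mathbb E\sup_{m,v}\big[P(m+v)-P(m)-v\cdot\nabla P(m)\big]\le p^4\sqrt N. \tag{4}$$

*Moreover, $\Gamma$ is $p^2N$-Lipschitz on the unit ball.*

*Proof.* Define a positive semidefinite matrix $M$ by $v^\top Mv=\sum_a\sum_{n\ge1}\|T_a^n[v]\|^2$. Its trace is at most $B\le N^2$. Let $S$ be the span of its eigenvectors with eigenvalue above $N$, so that $\dim S\le N$.

For $\|x\|\le1$ and any $v$, Cauchy–Schwarz in $n$ gives

$$\sum_a\|\nabla^2\phi_a(x)v\|^2\le p^4\,v^\top Mv .$$

Integrating along a segment proves (3) and the Lipschitz bound.

For (4), fix $n\ge2$ and put $T=\sum_ag_aT_a^n$. We bound the supremum of $T(u_1,\dots,u_n)$ over vectors of norm at most one with $u_1,u_2\perp S$. Let $\beta=nN$, and let $\pi_u$ be the law of independent vectors $\zeta_i\sim\mathcal N(u_i,I/\beta)$. Then $\mathrm{KL}(\pi_u\|\pi_0)\le n^2N/2$, and multilinearity gives $\mathbb E_{\pi_u}T(\zeta)=T(u)$.

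Put $Q(\zeta)=\sum_aT_a^n(\zeta)^2$. Expanding the square,

$$\mathbb E_{\pi_u}Q=\sum_{I\subseteq[n]}\beta^{-|I|}\sum_a\big\|T_a^n[u_i:i\notin I]\big\|^2\le1+\frac{nN}\beta+N^2\sum_{i\ge2}\binom ni\beta^{-i}\le3 .$$

The term $I=\emptyset$ uses the hypothesis on $(T_a)$. When $|I|=1$, at least one of $u_1,u_2$ is contracted, so the inner sum is at most $N$.

For $\lambda>0$, the Donsker–Varadhan inequality gives, simultaneously for all $u$,

$$\lambda T(u)\le\frac{3\lambda^2}2+\frac{n^2N}2+\log\mathbb E_{\pi_0}e^{\lambda T(\zeta)-\lambda^2Q(\zeta)/2}.$$

By Jensen's inequality, the last term has nonpositive expectation over $g$. Optimizing $\lambda$ yields $\mathbb E\sup_uT(u)\le n\sqrt{3N}$.

The degree-$n$ part of the remainder in (4) equals

$$\sqrt{\gamma_n}\,n(n-1)\int_0^1(1-\tau)\,T(v,v,m+\tau v,\dots,m+\tau v)\,d\tau .$$

Its expected supremum is at most $\frac12n^3\sqrt{3N}$. Summing over $n\le p$ proves (4). ∎

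### B.3 Proof of the Upper Bound in Theorem 3.1

Put

$$N=d^{1-\varepsilon/2},\qquad R=d^{\varepsilon/100},\qquad p=\lceil d^{\varepsilon/20}\rceil,\qquad J=\min\Big\{t-1,\Big\lceil\frac{\log d}{\log(1/r)}\Big\rceil\Big\}.$$

All error bounds below are uniform in $t$ and in the algorithm.

**Step 1: reduction to recent rounds.** Let $(h,X)$ be the configuration with the largest posterior mean among those used in round $t$. By (F2),

$$\mathbb E\max_bf_t(z_t^b)\le\mathbb E\mu(h,X)+\sqrt{2(1+c_0)\log(B+1)}. \tag{5}$$

Lags above $J$ contribute $O(1)$, because $\mathbb E\|\mu_j\|\le r^j\sqrt B$.

Let $\Phi$ be a feature map for $K(\|x-x'\|^2/2)$ on $\mathbb R^d$. For each $h$, change features to $(\sqrt{c_0},\Phi(x))$. This writes $\mu_j(h,x)$ as a constant in $x$ plus

$$\mu_j^h(x)=\sum_ag_{ja}\langle\varphi_{ja}^h,\Phi(x)\rangle .$$

The constant is conditionally centered Gaussian with variance at most $c_0$. By (F2), these constants contribute $O(J\sqrt N)$ in total, however $h$ is selected.

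**Step 2: reduction to spheres.** Define

$$\mathcal A_{hj}=\Big\{x:\sum_a\langle\varphi^h_{ja},\Phi(x)\rangle^2>d^{-2}\Big\}.$$

Outside this set, $|\mu_j^h|\le\|g_j\|/d$, which has expectation at most one.

Suppose that $\mathcal A_{hj}$ contains $n$ points at mutual distance at least $R$. Their Gram matrix has operator norm at most $1+nK(R^2/2)$, so

$$nd^{-2}\le B\big(1+nK(R^2/2)\big).$$

For large $d$ we have $K(R^2/2)\le d^{-4}/2$, which forces $n\le2d^4$. Hence $\mathcal A_{hj}$ is covered by at most $2d^4$ balls of radius $R$. Their centers are determined before the results of lag $j$.

Let $j_*$ be the largest $j\le J$ with $X\in\mathcal A_{hj}$. Lags in $(j_*,J]$ contribute $O(J)$ in expectation, as do all lags if $j_*$ does not exist. Choose a center $x_0$ from the cover of $\mathcal A_{hj_*}$ within distance $R$ of $X$. Move $X$ by at most $1/d$ to a point $x_0+\sqrt q\,y$, where $\|y\|=1$ and $\sqrt q\le2R$ is a positive multiple of $1/d$. This changes $\mu_j^h$ by at most $\sqrt{\kappa(0)}\|g_j\|/d$.

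Call $(h,j_*,x_0,q)$ the *root*. There are $e^{O(N)}$ possible roots. Those with $j_*\ge j$ can all be listed before the results of lag $j$.

**Step 3: reduction to polynomials.** Fix a root. In terms of unit vectors, the kernel on its sphere is $\xi(y\cdot y')$, where

$$\xi(u)=K(q(1-u))=\sum_{n\ge0}\gamma_nu^n,\qquad \gamma_n=\int e^{-\theta q}\frac{(\theta q)^n}{n!}\,\nu(d\theta).$$

We have $\sum\gamma_n=1$ and $\sum n(n-1)\gamma_n=q^2K''(0)$. Change features to $(\sqrt{\gamma_n}\,y^{\otimes n})_n$. For $j\le j_*$, let $P_j$ be the part of $\mu_j^h$ of degree at most $p$. Let $\Gamma_j$ and $S_j$ be as in Lemma B.2.

By (2), the remaining part has conditional increment variance at most

$$\sum_{n>p}n\gamma_n\|y-y'\|^2\le \frac{q^2K''(0)}p\|y-y'\|^2 .$$

Its supremum is 1-Lipschitz in $g_j$. By (F3) and (F2), its expected supremum over all points and roots is $O(R^2\sqrt{d/p}+\sqrt N)$.

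**Step 4: the implicit trust regions.** Set $E_{j_*}=S_{j_*}$. For $j=j_*,\dots,1$, define:

- $m_j$, the orthogonal projection of $y$ onto $E_j$;
- $\hat m_j$, a nearest point to $m_j$ in a $1/d$-net of the unit ball of $E_j$, where the net depends only on $E_j$ and has size at most $(3d)^{\dim E_j}$;
- $G_j=\nabla P_j(\hat m_j)$;
- $E_{j-1}=E_j+\mathbb RG_j+S_{j-1}$, except that $E_0=\mathbb R^d$ and $m_0=y$.

For $j\ge1$ we have $\dim E_j\le J(N+1)$. Given the earlier rounds, $E_j$ depends on $y$ only through $(\hat m_l)_{l>j}$. Thus the pair consisting of the root and $\hat m_j$ belongs to a list of size $e^{O(N\log^3d)}$ that is determined before $g_j$ is drawn.

For each entry of this list, $P_j(\hat m_j)$ has conditional mean zero, and $\|G_j\|$ has conditional mean at most $\Gamma_j(\hat m_j)$. The supremum in (4) has conditional mean at most $p^4\sqrt N$. All three quantities are $p^2$-Lipschitz in $g_j$. By (F2), their largest excesses over these means, taken over the whole list, have expectation $O(p^2\sqrt N\log^2d)$.

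Since $y-m_j\perp S_j$, the remainder in the expansion of $P_j(y)$ at $m_j$ is bounded by the supremum in (4). Replacing $m_j$ by $\hat m_j$ inside $P_j$, $\nabla P_j$ or $\Gamma_j$ costs $O(p^2(\|g_j\|+N)/d)$. Finally, $G_j\in E_{j-1}$ implies

$$G_j\cdot(y-m_j)=G_j\cdot(m_{j-1}-m_j).$$

Combining these statements gives

$$P_j(y)\le\Gamma_j(m_j)\,\|m_{j-1}-m_j\|+\mathrm{Err}_j, \tag{6}$$

where $\mathrm{Err}_j\ge0$ depends neither on the root nor on $y$, and $\mathbb E\,\mathrm{Err}_j=O(p^4\sqrt N\log^2d)$.

**Step 5: the variance budget.** Put $s_j=q(1-\|m_j\|^2)$. The subspaces are nested, so $s_0=0$ and $s_j-s_{j-1}=q\|m_{j-1}-m_j\|^2$.

Apply (2) to the $d$ partial derivatives of $(\sqrt{\gamma_n}\,x^{\otimes n})_{n\le p}$ at $x=m_j$. This is allowed because (2) holds for every realization and every vector. Summing gives

$$\sum_{l=j}^{j_*}\Gamma_l(m_j)^2\le r^{2j}\sum_{n=1}^p\gamma_n\,n(d+n-1)\|m_j\|^{2n-2}\le r^{2j}(d+p)\,q\,\kappa(s_j).$$

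For $l\ge j$ we have $m_j-m_l\perp S_l$. Hence (3) yields, with $e=p^2\sqrt{JN}$,

$$\Big(\sum_{l=j}^{j_*}\Gamma_l(m_l)^2\Big)^{1/2}\le r^j\sqrt{(d+p)q\,\kappa(s_j)}+e .$$

Every nonnegative vector $x$ satisfies $\|(x-e\mathbf 1)_+\|\le(\|x\|-e)_+$. Therefore the weights

$$w_j=\frac{(\Gamma_j(m_j)-e)_+^2}{(d+p)q}$$

satisfy the hypothesis of Lemma B.1. It follows that

$$\sum_{j\le j_*}\Gamma_j(m_j)\|m_{j-1}-m_j\|\le\sqrt{d+p}\;V_{t-1}+Je .$$

We have $R^2\sqrt{d/p}\le d^{1/2-\varepsilon/200}$, $p^4\sqrt N=O(d^{1/2-\varepsilon/20})$ and $J=O(\log d)$. Thus all errors in Steps 1–5 sum to $o(\sqrt d)$. This proves $\mathrm{Val}_t\le(V_{t-1}+o(1))\sqrt d$. ∎

### B.4 Proof That Algorithm 1 Attains the Bound

Fix a schedule and a generation with target $t$. Put $q=s_J$, $X=m_0$ and

$$v_j=\kappa(s_j)-r^2\kappa(s_{j+1})>0 .$$

In this subsection, constants may depend on the schedule, but not on $L$, $d$ or $t$. At first we ignore the boundary of $\mathcal X$, extending $f(h,\cdot)$ to $\mathbb R^d$.

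We have $m_j\in U_j$ and $\|m_j\|^2=q-s_j$. All queries of the generation, and $X$ itself, therefore lie on the sphere $\|x\|^2=q$. We may regard $f$ on this sphere as the restriction of a Gaussian field $F$ on the closed ball, with covariance

$$r^{|t-t'|}\big(c_0+K(q-x\cdot x')\big).$$

This is a covariance by the power series in Step 3, and the field is smooth in the open ball. We condition only on this generation's query locations and estimates $\hat G_j$. All covariances below are computed with the locations frozen, as in (F1).

**Accuracy of the estimates.** Let $\Pi_j$ project onto $U_j^\perp$, and let $G_j=\Pi_j\nabla F_{t-j}(m_j)$. For a unit vector $w\perp U_j$, define

$$Y(w)=\frac{F_{t-j}(m_j+\sqrt{s_j}w)-F_{t-j}(m_j-\sqrt{s_j}w)}{2\sqrt{s_j}} .$$

For $\tau=w\cdot w'$,

$$\operatorname{Cov}(Y(w),Y(w'))=\frac{K(s_j(1-\tau))-K(s_j(1+\tau))}{2s_j}=\kappa(s_j)\tau+\rho(\tau).$$

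Here $\rho$ is a power series with nonnegative coefficients that starts at degree three. Hence $|\rho(\tau)|\le|\tau|^3/(2s_j)$. Also,

$$\operatorname{Cov}(Y(w),w'\cdot G_j)=\operatorname{Cov}(w\cdot G_j,w'\cdot G_j)=\kappa(s_j)\tau .$$

So the errors $Y(w)-w\cdot G_j$ have covariance $\rho(w\cdot w')$. The design satisfies $\sum_{w}ww^\top=L\Pi_j$, and consequently $\sum_{w'}|w\cdot w'|^3\le2$. Including the observation noise, we obtain

$$\|\operatorname{Cov}(\hat G_j-G_j)\|_{\rm op}\le\frac{2+\sigma^2}{2s_jL}. \tag{7}$$

**Innovations.** Let $l\ge j$, $a\perp U_j$ and $b\perp U_l$. Since $a\cdot m_l=0$ and $m_j\cdot m_l=X\cdot m_l=q-s_l$, differentiation of the kernel gives

$$\operatorname{Cov}(a\cdot G_j,b\cdot G_l)=r^{l-j}\kappa(s_l)\,a\cdot b,\qquad \operatorname{Cov}(G_l,F_t(X))=r^l\kappa(s_l)\Pi_lX .$$

Put $I_j=G_j-r\Pi_jG_{j+1}$, with $G_{J+1}=0$. These vectors are mutually uncorrelated, and

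$$\operatorname{Cov}(I_j)=v_j\Pi_j,\qquad\operatorname{Cov}(I_j,F_t(X))=r^jv_j\Pi_jX. \tag{8}$$

Define $\hat I_j$ in the same way from the $\hat G_j$. This is an invertible triangular change of measurements. By (7) and Cauchy–Schwarz, the joint covariance of $\hat I$ and its covariance with $F_t(X)$ differ from those of $I$ by $O(L^{-1/2})$ in operator norm. The observed value of $\hat I_j$ is simply $\hat G_j$, because $\hat G_{j+1}\in U_j$.

For large $L$, Gaussian conditioning now gives

$$\mathbb E[F_t(X)\mid\text{data}]=\sum_jr^j\,\hat G_j\cdot X+O(L^{-1/2})\sum_j\|\hat G_j\|. \tag{9}$$

It also shows that, given the earlier stages, $\hat G_j$ is Gaussian on $U_j^\perp$. Its covariance is $v_j\Pi_j+O(L^{-1/2})$, and its mean has norm $O(L^{-1/2})\sum_{l>j}\|\hat G_l\|$. By induction and concentration of the Gaussian norm,

$$\mathbb E\|\hat G_j\|^2=O(d),\qquad \mathbb E\|\hat G_j\|=\big(\sqrt{v_j}+O(L^{-1/2})+o(1)\big)\sqrt d .$$

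Since $\hat G_j\cdot X=\|\hat G_j\|\sqrt{s_j-s_{j-1}}$, equation (9) yields

$$\mathbb EF_t(X)=\big(\mathcal V(s)+O(L^{-1/2})+o(1)\big)\sqrt d,\qquad\mathbb EF_t(X)^2=O(d).$$

**Feasibility.** The law of the generation is invariant under orthogonal maps, so each of its points is uniform on the sphere. Such a point leaves $[-a_d,a_d]^d$ with probability at most $2d\,e^{-da_d^2/(2q)}$. This is smaller than every power of $1/d$. By a union bound and Cauchy–Schwarz, abandoning a generation costs $o(\sqrt d)$.

Finally, choose $J$ with $V_J\ge V-\delta/3$. For each length up to $J$, choose a schedule within $\delta/3$ of optimal. Taking $L$ large, and then $d$ large, completes the proof of Theorem 3.1. ∎

### B.5 Proof of Theorem 3.2

**Part (i).** Lemma A.1 gives $\mathbb E\|\mu\|^2\le B\sum_{j\ge1}r^{2j}\le B/\omega$. Now use (5) and $|\mu(z)|\le\sqrt{1+c_0}\,\|\mu\|$.

**Part (ii).** Take a schedule with $\mathcal V(s)\ge V-\delta$. For small $\delta$, the value $s_1$ lies in a compact subset of $(0,\infty)$ that is independent of $\delta$. Indeed, deleting $s_1$ and shifting the indices shows that

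$$V-\delta\le rV+\sqrt{s_1\kappa(0)},$$

which bounds $s_1$ below. The inequality $\mathcal V(s)\le(1-r)^{-1}\sup_{x\ge s_1}\sqrt{x\kappa(x)}$ bounds it above.

We modify the last stage of each generation. Draw an independent uniform orthonormal basis $(e_i)$ of $U_1^\perp$. For all $i<i'$, also evaluate the four points

$$m_1+\sqrt{s_1/2}\,(\pm e_i\pm e_{i'}).$$

These lie on the same sphere as before and require at most $2d^2$ further agents. Let $H$ be the symmetric matrix with zero diagonal and entries

$$H_{ii'}=\frac{y^{++}-y^{+-}-y^{-+}+y^{--}}{2s_1}.$$

Symmetry under the reflections $e_i\mapsto-e_i$ shows that the entries above the diagonal are uncorrelated. Their common variance is

$$\vartheta^2=\frac{K(0)-2K(s_1)+K(2s_1)+\sigma^2}{s_1^2}>0 .$$

They are uncorrelated with every $G_l$, because $\operatorname{Cov}(F_{t-1}(x),G_l)$ is affine in $x\in m_1+U_1^\perp$.

In this basis, $\|u_1\|_\infty\le d^{-1/4}$ with probability $1-o(1)$. If this fails, deploy $m_0$ as before. Otherwise let $\Pi_0$ project onto $U_0^\perp$, and set

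$$Z=\Pi_0Hu_1,\qquad u_0=Z/\|Z\|,\qquad v=\sqrt{s_1}\,(u_1\cos\alpha+u_0\sin\alpha),$$

where $\alpha>0$ is small. Deploy $X=m_1+v$.

In (F1), treat $Z$ as one further measurement, chosen after $\hat G_1$. Its frozen covariance is

$$\vartheta^2\,\Pi_0\big(I-2\operatorname{diag}(u_{1,i}^2)\big)\Pi_0=\vartheta^2\Pi_0+o(1).$$

For $i\ne i'$, Taylor's theorem gives $\operatorname{Cov}(H_{ii'},F_t(X))=r\,v_iv_{i'}\big(K''(s_1)+O(\|v\|_\infty^2)\big)$, where $v_i=v\cdot e_i$. As a matrix, this is $rK''(s_1)vv^\top+O(\|v\|_\infty^2)$ in operator norm. Since $\|v\|_\infty\le\sqrt{s_1}(\alpha+o(1))$,

$$\operatorname{Cov}(Z,F_t(X))=r\,s_1K''(s_1)\,\alpha\,u_0+O(\alpha^2)+o(1).$$

The identities (8) remain valid for the new $X$. Repeat the conditioning that led to (9), with $Z$ as an additional block. Up to $(O(L^{-1/2})+o(1))\sqrt d$, the terms with $j\ge2$ are unchanged and the term $j=1$ is multiplied by $\cos\alpha$. The new block adds

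$$\big(r\,s_1K''(s_1)\,\alpha/\vartheta-O(\alpha^2)\big)\sqrt d .$$

The net gain is at least $(c\alpha-C\alpha^2)\sqrt d$, where $c,C>0$ are independent of $\delta$ by the compactness established above. Choose $\alpha$, then $\delta$, then $L$. Feasibility follows as before, and $2d^2+2LJd+1\le3d^2$ for large $d$. ∎

### B.6 Proof of Theorem 3.3

Put $\chi=\sqrt{K''}$. This function is bounded, has strictly negative derivative on $(0,\infty)$, and decays faster than every power. The last property follows from $K''(s)\le Cs^{-2}K(s/2)$.

**Lower bound.** Take $s_j=j\Delta$ and let $J\to\infty$. We have $\kappa(s_j)-r^2\kappa(s_{j+1})\ge\Delta\chi((j+1)\Delta)^2$ and $r^j\ge1-j\omega$. Hence

$$V\ge\sum_{j\ge1}(1-j\omega)\,\Delta\,\chi((j+1)\Delta)\ge A-2\Delta\chi(0)-\frac\omega\Delta\int_0^\infty x\chi(x)\,dx .$$

Set $\Delta=\sqrt\omega$.

**Upper bound.** Fix a schedule and put $W_j=r^{2j}\kappa(s_j)$, with $W_{J+1}=0$. The arithmetic–geometric mean inequality gives

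$$2\mathcal V(s)\le\sum_j\Big[(s_j-s_{j-1})\chi(s_j)+\frac{W_j-W_{j+1}}{\chi(s_j)}\Big].$$

Summing by parts and using that $\kappa$ decreases,

$$2\mathcal V(s)\le\frac{\kappa(0)}{\chi(0)}+\sum_j\int_{s_{j-1}}^{s_j}\Big[\chi(s_j)+r^{2j}\kappa(x)\,(1/\chi)'(x)\Big]dx .$$

Since $\kappa(x)=\int_x^\infty\chi^2$, Tonelli's theorem gives $\kappa(0)/\chi(0)+\int_0^\infty\kappa\,(1/\chi)'=A$. Let $j(x)$ be the index with $x\in(s_{j-1},s_j]$. Then

$$2\big(A-\mathcal V(s)\big)\ge\int_0^\infty\big[\chi(x)-\chi(s_{j(x)})\big]dx+\int_0^\infty\big[1-r^{2j(x)}\big]\kappa(x)\,(1/\chi)'(x)\,dx,$$

where the subtracted terms are zero for $x>s_J$. Both integrands are nonnegative.

Let $n$ be the number of indices $j\ge1$ with $s_j<2$.

- If $n\ge\omega^{-1/2}$, then $1-r^{2j(x)}\ge1-e^{-\sqrt\omega}\ge\sqrt\omega/2$ on $[2,3]$. The second integral is then at least a constant times $\sqrt\omega$.
- Otherwise, the schedule cuts $[1,2]$ into at most $2\omega^{-1/2}$ intervals. Their squared lengths sum to at least $\sqrt\omega/2$. The first integral is then at least $\frac14\sqrt\omega\,\min_{[1,2]}|\chi'|$.

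In both cases $\mathcal V(s)\le A-c\sqrt\omega$. ∎
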